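\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tv}{{\bm\theta}}
\newcommand{\ev}{{\bm\eta}}
\newcommand{\lv}{{\bm\lambda}}
\newcommand{\ov}{{\bm\omega}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Jm}{\mathbf{J}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Sm}{{\bm\Sigma}}

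\begin{document}
\title{A One-Neper Law for Threshold Prediction by the Constrained Barankin Bound in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barankin-type bounds are used to predict the signal-to-noise ratio (SNR) at which estimators break down, and their predictions are often optimistic. We determine the worst-case size of this error for a constrained mean vector in white Gaussian noise, when all test points are used. The error is measured by the signed area between the minimum mean-squared-error and the prior-averaged bound, both divided by the noise variance and plotted against the logarithm of the noise level. For every constraint set, compactly supported prior, and SNR interval, the area is at most one neper ($8.69$ dB) per dimension. For regular equality constraints, priors that also have a continuous density, and intervals extending to infinite SNR, it is at most one neper per constraint. Both constants are sharp. For full-rank mixed-integer linear models, we evaluate the bound and its Lehmann-unbiased version exactly. The integer part of the bound is the Fisher information of a Gaussian wrapped by the reciprocal lattice, so the bound displays the threshold of a dual problem. Consequently, for every lattice in every dimension, its equal-area threshold SNR lies exactly one neper below that of the best equivariant estimator. For Haar-random lattices of growing dimension the transitions become steps, and the same gap separates the bound from the constrained maximum likelihood estimator.
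\end{abstract}

\section{Introduction}\label{sec:intro}
Parameters in signal processing are often known to have a fixed norm, to belong to a constellation, or to include integers \cite{Gorman,Stoica,Hassibi}. The constrained Cram\'er--Rao bound (CCRB) accounts for such information and is now available for arbitrary constraint sets \cite{Gorman,Stoica,Do}. It depends only on the tangent directions at the true parameter, and so it misses the threshold effect, in which the mean-squared-error (MSE) rises abruptly as the signal-to-noise ratio (SNR) falls. Barankin-type bounds \cite{Barankin,Hammersley} involve distant test points and have long been used to predict this effect \cite{McAulay,Knockaert,Krolik}. Their constrained versions are the constrained Barankin-type bound (CBTB) of Gorman and Hero \cite{Gorman} and the Lehmann-unbiased CBTB (LU-CBTB) of Nitzan, Routtenberg, and Tabrikian \cite{Nitzan}. The latter work has two motivations: discrete parameters, and the threshold of the constrained maximum likelihood (CML) estimator.

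The threshold SNR of a Barankin-type bound is often well below that of practical estimators. One response has been to approximate the full Barankin bound more closely \cite{Chaumette,Todros}. Other works point to limitations of the full bound itself \cite{Zeira,Winik}, which is attained by an estimator tuned to the true parameter. To our knowledge, no general result gives the size of the error that remains when all test points are used. Even for integer parameters the available results are partial. The scalar integer mean was studied in \cite{Hammersley,Kojima,Khan}, and a bound for mixed real and integer vectors, based on finitely many test points, was derived in \cite{Medina}.

In this paper, we answer this question for the total MSE of a constrained Gaussian mean, with the error measured as an area on a logarithmic SNR axis. First, we show that for any constraint set and any compactly supported prior, the averaged CBTB falls short of the minimum MSE (MMSE) by at most one neper per dimension. Under regularity conditions, the dimension can be replaced by the number of constraints. Second, we evaluate the CBTB and the LU-CBTB for all full-rank mixed-integer linear Gaussian models. The CBTB for a lattice turns out to be the exact complement of the optimal equivariant MSE for the reciprocal lattice at the reciprocal noise level. Third, we deduce that every lattice is a worst case: the gap is one neper per integer, whatever the dimension and the model matrix. Since the full CBTB is attained, no pointwise bound that is valid for all unbiased estimators can reduce this gap.

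Several of our tools are borrowed. The Hilbert space form of the bound is classical \cite{Barankin,Jung}, and its Fourier analysis for shift-invariant kernels goes back to Swerling \cite{Swerling}. Our duality is an estimation counterpart of the quantum dualities for lattices and codes of Regev \cite{Regev} and Renes \cite{Renes}. The entropy of the wrapped Gaussian is familiar from lattice coding \cite{Poltyrev,Forney}. For general sets, we recognize an averaged Barankin bound as a right-logarithmic-derivative information of a Gram matrix. We then use the ordering of quantum Fisher informations \cite{Petz}, a de Bruijn-type identity as in \cite{Konig}, and the uncertainty relation of Frank and Lieb \cite{Frank}. Quantum quantities appear only in the proofs. Barankin bounds for quantum experiments \cite{Reichert} are a different subject.

Boldface lowercase and uppercase symbols are vectors and matrices. We write $\Tr$, $(\cdot)^\dagger$, and $\mathcal R(\cdot)$ for trace, pseudo-inverse, and column space, $\preceq$ for the positive semidefinite order, and $j=\sqrt{-1}$. The density of $\mathcal N(\mathbf 0,\sigma^2\Id)$ is $\phi_\sigma$, and $k_\sigma(\uv)\triangleq e^{-\|\uv\|^2/(2\sigma^2)}$. Differential entropy, $h$, and mutual information, $I$, are in nats. Multiplying $\sigma$ by $e$ lowers the SNR by one neper, i.e., by $20\log_{10}e\approx8.69$ dB.

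Section~\ref{sec:problem} sets up the model and the bounds. Section~\ref{sec:law} contains the one-neper law and its properties, Section~\ref{sec:example} treats an interferometer, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Constrained estimation problem}\label{sec:problem}
We describe the model in Subsection~\ref{sub:model}, the bounds in Subsection~\ref{sub:bounds}, and the mixed-integer case in Subsection~\ref{sub:mixed}.

\subsection{Constrained model}\label{sub:model}
The observation is
\begin{equation}\label{model}
\xv=\tv+\sigma\nv,\qquad \nv\sim\mathcal N(\mathbf 0,\Id_M),\qquad \tv\in\Theta\subseteq\R^M,
\end{equation}
where $\sigma>0$ and $\Theta$ are known. A linear Gaussian model with full column rank and known nonsingular noise covariance reduces to \eqref{model} by whitening and sufficiency. A nonlinear model in white Gaussian noise is of this form if the noiseless signal is the quantity to be estimated.

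We say that $\Theta$ is given by \emph{$K$ regular constraints} if $\Theta=\{\tv:\mathbf f(\tv)=\mathbf 0\}$, where $\mathbf f:\R^M\to\R^K$ is continuously differentiable and its Jacobian has rank $K$ on $\Theta$. Then $\Theta$ is a manifold of dimension $M-K$, and $\Um(\tv)$ denotes a matrix whose columns are an orthonormal basis of its tangent space. We allow $K=M$, in which case surface measure means counting measure.

\subsection{Background: CBTB and LU-CBTB with all test points}\label{sub:bounds}
Fix the true parameter $\tv\in\Theta$. For $\ev\in\Theta$, let $L_\ev\triangleq\phi_\sigma(\xv-\ev)/\phi_\sigma(\xv-\tv)$, so that $\E[(\xv-\tv)L_\ev]=\ev-\tv$. For given test points, the CBTB \cite{Gorman,Nitzan} is therefore the second-moment matrix of the componentwise orthogonal projection of $\xv-\tv$ on the span of $L_\tv=1$ and the corresponding ratios $L_\ev$. Its supremum over the number and positions of the test points is
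\begin{equation}\label{projection}
\Bm(\tv,\sigma)\triangleq\E[\zv\zv^T],
\end{equation}
where $\zv$ is the projection of $\xv-\tv$ on the closed span $\mathcal H_\tv$ of $\{L_\ev\}_{\ev\in\Theta}$. From now on, CBTB means \eqref{projection}. Clearly, $\mathbf 0\preceq\Bm(\tv,\sigma)\preceq\sigma^2\Id_M$. The estimator $\tv+\zv$ is mean-unbiased on all of $\Theta$ and attains the bound at $\tv$.

The variables $k_\sigma(\ev-\tv)L_\ev$ have inner products $k_\sigma(\ev-\ev')$. Hence, for $\av\in\R^M$,
\begin{equation}\label{variational}
\av^T\Bm(\tv,\sigma)\av=\sup_{c}\Big\{2\sum_{\ev}c_\ev\,\av^T(\ev-\tv)\,k_\sigma(\ev-\tv)-\sum_{\ev,\ev'}c_\ev c_{\ev'}k_\sigma(\ev-\ev')\Big\},
\end{equation}
where $c$ ranges over finitely supported real functions on $\Theta$. In particular, $\Tr\,\Bm(\tv,\sigma)$ is lower semicontinuous in $(\tv,\sigma)$, and thus measurable.

For regular constraints and a weighting matrix $\Wm\succeq\mathbf 0$, the LU-CBTB \cite{Nitzan} bounds the weighted MSE of estimators with $\Um^T(\ev)\Wm\E[\hat\tv-\ev;\ev]=\mathbf 0$ for all $\ev\in\Theta$. Its supremum over all test points, $B_{\rm LU}(\tv,\sigma,\Wm)$, is the mean squared norm of the projection of $\Wm^{1/2}(\xv-\tv)$ on the closed span of the columns of $\Wm^{1/2}\Um(\ev)L_\ev$, $\ev\in\Theta$. It does not exceed $\Tr(\Wm\Bm(\tv,\sigma))$.

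\subsection{Mixed-integer models}\label{sub:mixed}
Consider $\mathbf y=\mathbf H_1\mathbf r+\mathbf H_2\mathbf q+\sigma\nv$, where $\mathbf r\in\R^{M-K}$, $\mathbf q\in\Z^K$, $K\ge1$, and $[\mathbf H_1,\mathbf H_2]$ has full column rank \cite{Hassibi}. A QR factorization turns this model into \eqref{model} with
\begin{equation}\label{mixed}
\Theta=\R^{M-K}\times\Lambda,\qquad\Lambda=\mathbf R\,\Z^K,
\end{equation}
where $\mathbf R$ is the lower-right block of the triangular factor. This set is given by $K$ regular constraints, namely $\sin(\pi q_i)=0$, and $\Um$ consists of the first $M-K$ columns of $\Id_M$. The lattice $\Lambda$ has cell volume $V=|\det\mathbf R|$. Its \emph{reciprocal lattice}, $\Lambda^\circ\triangleq2\pi\mathbf R^{-T}\Z^K$, has cell volume $V^\circ=(2\pi)^K/V$.

The first $M-K$ coordinates are unconstrained and are estimated by the corresponding observations. For the lattice coordinates, define the wrapped Gaussian density on the torus $\R^K/\Lambda$ and its Fisher information matrix:
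\begin{equation}\label{wrapped}
p_{\Lambda,\sigma}(\xv)\triangleq\sum_{\lv\in\Lambda}\phi_\sigma(\xv-\lv),\qquad
\Jm_\Lambda(\sigma)\triangleq\int_{\R^K/\Lambda}\frac{\nabla p_{\Lambda,\sigma}\nabla^Tp_{\Lambda,\sigma}}{p_{\Lambda,\sigma}}.
\end{equation}
An estimator is equivariant if $\hat\tv(\xv+\lv)=\hat\tv(\xv)+\lv$ for all $\lv\in\Lambda$. Its error is the noise $\wv=\sigma\nv$ minus a function of $\wv\bmod\Lambda$. The best such function is $\E[\wv\,|\,\wv\bmod\Lambda]=-\sigma^2\nabla\ln p_{\Lambda,\sigma}(\wv)$. This gives the best integer equivariant (BIE) estimator \cite{Teunissen} and its MSE matrix:
\begin{equation}\label{BIE}
\hat\tv_{\rm BIE}=\frac{\sum_{\lv\in\Lambda}\lv\,\phi_\sigma(\xv-\lv)}{p_{\Lambda,\sigma}(\xv)},\qquad
\Sm_\Lambda(\sigma)=\sigma^2\Id_K-\sigma^4\Jm_\Lambda(\sigma).
\end{equation}
This estimator is odd and equivariant, and hence mean-unbiased. The CML estimator, which selects the nearest lattice point, is also equivariant. Its MSE matrix is therefore at least $\Sm_\Lambda(\sigma)$.

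\section{The one-neper law}\label{sec:law}
Subsection~\ref{sub:main} states the three main theorems. Subsection~\ref{sub:properties} relates them to fixed SNR values and to the CML estimator.

\subsection{Derivation of the law}\label{sub:main}
Let $\mu$ be a probability measure whose support is a compact subset of $\Theta$. For $\tv\sim\mu$, define
\[
\MMSE_\mu(\sigma)\triangleq\E\|\tv-\E[\tv|\xv]\|^2,\qquad
\bar B_\mu(\sigma)\triangleq\int\Tr\,\Bm(\tv,\sigma)\ud\mu(\tv).
\]
The first quantity is achieved by a single estimator. The second is what the CBTB predicts for the same distribution of parameters. We compare them through the signed area
\begin{equation}\label{area}
A_\mu(\sigma_1,\sigma_2)\triangleq\int_{\sigma_1}^{\sigma_2}\frac{\MMSE_\mu(\sigma)-\bar B_\mu(\sigma)}{\sigma^2}\,\frac{\mathrm d\sigma}{\sigma}.
\end{equation}
If the two normalized curves were steps of height $K$, then $A_\mu/K$ would be the distance between their thresholds in nepers.

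\begin{Theorem}\label{T1}
Consider the model \eqref{model} and a prior $\mu$ with compact support in $\Theta$.
\begin{enumerate}
\item For every set $\Theta$ and all $0<\sigma_1<\sigma_2<\infty$,
\begin{equation}\label{lawM}
A_\mu(\sigma_1,\sigma_2)\le M.
\end{equation}
\item If $\Theta$ is given by $K$ regular constraints and $\mu$ has a continuous density with respect to surface measure, then for all $\sigma_2>0$,
\begin{equation}\label{lawK}
\limsup_{\sigma_1\to0}A_\mu(\sigma_1,\sigma_2)\le K.
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:T1}.
\end{proof}

For example, an SNR interval on which $\MMSE_\mu-\bar B_\mu\ge\delta M\sigma^2$, with $\delta>0$, is at most $1/\delta$ nepers long. We show next that the constants cannot be improved. The first step is an exact evaluation of the bounds.

\begin{Theorem}\label{T2}
For the mixed-integer set \eqref{mixed} and every $\tv\in\Theta$, the CBTB is $\Bm(\tv,\sigma)={\rm diag}(\sigma^2\Id_{M-K},\Bm_\Lambda(\sigma))$, where
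\begin{equation}\label{duality}
\Bm_\Lambda(\sigma)=\Jm_{\Lambda^\circ}(1/\sigma),\qquad\text{or equivalently,}\qquad
\sigma^{-2}\Bm_\Lambda(\sigma)+\sigma^2\Sm_{\Lambda^\circ}(1/\sigma)=\Id_K.
\end{equation}
Let $\ln p_{\Lambda^\circ,1/\sigma}(\ov)=\sum_{\lv\in\Lambda}\ell_\lv e^{j\lv^T\ov}$. In the lattice coordinates, the bound is attained at $\tv$ by the mean-unbiased estimator
\begin{equation}\label{best}
\hat\tv=\tv+\sum_{\lv\in\Lambda}\ell_\lv\,\lv\,\exp\Big(\frac{\lv^T(\xv-\tv)-\|\lv\|^2}{\sigma^2}\Big).
\end{equation}
For every $\Wm\succeq\mathbf 0$, the LU-CBTB is
\begin{equation}\label{LU}
B_{\rm LU}(\tv,\sigma,\Wm)=\Tr\big(\Wm\Um(\Um^T\Wm\Um)^\dagger\Um^T\Wm\,\Bm(\tv,\sigma)\big).
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:T2}.
\end{proof}

If $\Um^T\Wm\Um$ and $\Wm$ have the same rank, then \eqref{LU} equals $\Tr(\Wm\Bm(\tv,\sigma))$. This is the case whenever the integers $\mathbf q$ are nuisance parameters.

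Identity \eqref{duality} explains what the threshold of the bound means. The bound falls away from the unconstrained value $\sigma^2\Id_K$ exactly as estimation on the \emph{reciprocal} lattice starts to fail. To compare this event with the threshold of the original problem, let
\[
m_\Lambda(\sigma)\triangleq\frac{\Tr\,\Sm_\Lambda(\sigma)}{K\sigma^2},\qquad
b_\Lambda(\sigma)\triangleq\frac{\Tr\,\Bm_\Lambda(\sigma)}{K\sigma^2}=1-m_{\Lambda^\circ}(1/\sigma).
\]
The \emph{equal-area threshold} $\sigma_g$ of a curve $g$ that rises from $0$ to $1$ is the position of the unit step with the same area on the $\ln\sigma$ axis. That is, $\int_0^sg(\sigma)\ud\sigma/\sigma-\ln(s/\sigma_g)\to0$ as $s\to\infty$.

\begin{Theorem}\label{T3}
For every full-rank lattice $\Lambda\subset\R^K$, the curves $m_\Lambda$ and $b_\Lambda$ rise monotonically from $0$ to $1$. Their equal-area thresholds are
\begin{equation}\label{thresholds}
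\sigma_m=\frac{V^{1/K}}{\sqrt{2\pi e}},\qquad \sigma_b=e\,\sigma_m,
\end{equation}
and thus
\begin{equation}\label{exact}
\int_0^\infty\frac{\Tr\,\Sm_\Lambda(\sigma)-\Tr\,\Bm_\Lambda(\sigma)}{\sigma^2}\,\frac{\mathrm d\sigma}{\sigma}=K.
\end{equation}
Moreover, for every mixed-integer set \eqref{mixed}, the supremum of the left side of \eqref{lawK} over $\sigma_2$ and the priors allowed there equals $K$. In particular, the constants in \eqref{lawM} and \eqref{lawK} are sharp.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:T3}.
\end{proof}

The shapes of the two curves depend on the geometry of the lattice, but the distance between their thresholds does not. The area in \eqref{exact} can only grow if the BIE estimator is replaced by the CML estimator, or if the CBTB is replaced by any other pointwise bound valid for all mean-unbiased estimators.

\subsection{Properties of the law}\label{sub:properties}
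\subsubsection{Relation to the MSE at a fixed SNR}
Most of the gap is present at every SNR. The first inequality below is an instance of the Weiss--Weinstein argument \cite{Weiss}. Theorem~\ref{T3} then yields a converse whose constants depend on neither the lattice nor its dimension.

\begin{proposition}\label{P4}
For every full-rank lattice and all $\sigma,t>0$, we have $\Sm_\Lambda(\sigma)\succeq\frac14\Bm_\Lambda(2\sigma)$ and
\begin{equation}\label{sandwich}
b_\Lambda(2\sigma)\le m_\Lambda(\sigma)\le b_\Lambda(2e^t\sigma)+\frac{1-\ln2}{t}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:P4}.
\end{proof}

Thus, the normalized CBTB stays below the BIE curve after a shift of $6.02$ dB, and the remaining gap is $1-\ln2$ nepers, or $2.67$ dB. The gap disappears if the test points are taken from the reciprocal lattice, since \eqref{duality} applied to $\Lambda^\circ$ gives
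\begin{equation}\label{repair}
\Sm_\Lambda(\sigma)=\sigma^2\Id_K-\sigma^4\Bm_{\Lambda^\circ}(1/\sigma).
\end{equation}
With finitely many test points, the right side of \eqref{repair} is an upper bound on the BIE MSE.

\subsubsection{Relation to the CML threshold}
For typical lattices of high dimension, the thresholds are sharp and no averaging over SNR is needed. The statements on the estimators below reflect Poltyrev's threshold \cite{Poltyrev}. The new part is the statement on the bound.

\begin{proposition}\label{P5}
Let $\Lambda$ be drawn from the invariant (Haar) probability measure on lattices in $\R^K$ with $V=1$, so that $\sigma_m=(2\pi e)^{-1/2}$. Let $c_\Lambda(\sigma)$ be the total MSE of the CML estimator divided by $K\sigma^2$. For fixed $\sigma$, in probability as $K\to\infty$,
\begin{align*}
c_\Lambda(\sigma)&\to0\quad\text{if }\sigma<\sigma_m, & c_\Lambda(\sigma)\ge m_\Lambda(\sigma)&\to1\quad\text{if }\sigma>\sigma_m,\\
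b_\Lambda(\sigma)&\to0\quad\text{if }\sigma<e\sigma_m, & b_\Lambda(\sigma)&\to1\quad\text{if }\sigma>e\sigma_m.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:P5}.
\end{proof}

Hence, over a range of $8.69$ dB, the CML estimator is asymptotically no better than one that ignores the constraint, while the CBTB is a vanishing fraction of its MSE.

\section{Example: Interferometry with an integer ambiguity}\label{sec:example}
Consider the linearized phase measurements of a short unambiguous baseline and of a baseline $L$ times longer:
\[
y_1=r+\sigma n_1,\qquad y_2=Lr+q+\sigma n_2.
\]
Here $r\in\R$ is the direction parameter and $q\in\Z$ is an unknown number of cycles. With $\kappa=\sqrt{1+L^2}$, the QR factorization gives $\Lambda=\kappa^{-1}\Z$ and $r=\av^T\tv$, where $\av=\kappa^{-1}[1,-L]^T$. For $\Wm=\av\av^T$, equations \eqref{BIE} and \eqref{LU} give
\begin{equation}\label{interf}
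B_{\rm LU}=\sigma^2\,\frac{1+L^2\,b_\Z(\kappa\sigma)}{1+L^2},\qquad
\E(\hat r_{\rm BIE}-r)^2=\sigma^2\,\frac{1+L^2\,m_\Z(\kappa\sigma)}{1+L^2}.
\end{equation}
Both expressions move from the CCRB, $\sigma^2/(1+L^2)$, to the short-baseline variance, $\sigma^2$.

For the lattice $\Z$ at noise level $s$, put $v=e^{-1/(2s^2)}$. Jacobi's triple product gives $\ell_{\pm l}=(-1)^{l-1}v^l/(l(1-v^{2l}))$ for $l\ge1$. Correlating \eqref{best} with the noise gives $B_\Z(s)=\sum_{l\in\Z}\ell_l\,l^2v^{l^2}$, so that
\begin{equation}\label{series}
b_\Z(s)=\frac{2}{s^2}\sum_{l=1}^\infty(-1)^{l-1}\,\frac{l\,e^{-l(l-1)/(2s^2)}}{e^{l/s^2}-1},\qquad
m_\Z(s)=1-b_\Z\Big(\frac1{2\pi s}\Big).
\end{equation}
We claim no priority for the scalar locally best estimator (see \cite{Kojima}). The second identity in \eqref{series} is the duality \eqref{duality}.

Table~\ref{tab} lists values of \eqref{series}. At $s=0.4$, the BIE estimator has completed $98\%$ of its transition and the LU-CBTB only $2\%$. For every $L$, the equal-area thresholds are $\kappa\sigma\approx0.242$ and $\kappa\sigma\approx0.658$.

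\begin{table}[h]
\centering
\caption{Transition curves of the BIE estimator and the LU-CBTB in \eqref{interf}.}\label{tab}
\begin{tabular}{c|cccccc}
$s=\kappa\sigma$&0.2&0.3&0.4&0.6&0.8&1.0\\\hline
$m_\Z(s)$&0.237&0.791&0.977&1.000&1.000&1.000\\
$b_\Z(s)$&0.000&0.000&0.024&0.366&0.769&0.949
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For a constrained Gaussian mean and a compactly supported prior, the area by which the full Barankin bound underestimates the MMSE is at most one neper per dimension. Under the regularity conditions of Theorem~\ref{T1}, it is at most one neper per constraint. Every mixed-integer model is extremal, because its bound is governed by the reciprocal lattice. In these models the same duality recovers the exact BIE MSE from a Barankin computation.

Theorem~\ref{T1} concerns the total MSE of the mean vector. It says little about a single frequency or direction estimated from many samples, where $K$ is large. Its guarantee also need not hold for the LU-CBTB, which can be smaller than the CBTB. Sharp laws for those cases and for non-Gaussian noise remain open.

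\appendices
\section{Proof of Theorem \ref{T1}}\label{app:T1}
Let $I_\mu(\sigma)\triangleq I(\tv;\xv)$. The unit vectors $\psi_\tv\triangleq\sqrt{\phi_{\sigma/2}(\cdot-\tv)}\in L^2(\R^M)$ have inner products $k_\sigma(\tv-\ev)$, which is the kernel in \eqref{variational}. Define a positive operator of unit trace and its entropy by
\[
\rho\triangleq\int\psi_\tv\psi_\tv^*\ud\mu(\tv),\qquad S_\mu(\sigma)\triangleq-\Tr(\rho\ln\rho).
\]
We use three published results. In the last two, $\rho=\sum_i\mu_i\psi_i\psi_i^*$ may be any finite mixture of unit vectors of $L^2(\R^M)$.
\begin{itemize}
\item[R.1)] The I-MMSE relation \cite{Guo}: $I_\mu'(\sigma)=-\MMSE_\mu(\sigma)/\sigma^3$.
\item[R.2)] Holevo's bound \cite{Holevo}: if the index $i$ has probabilities $\mu_i$ and $\mathbf y$ has conditional density $|\psi_i|^2$, then $I(i;\mathbf y)\le-\Tr(\rho\ln\rho)$.
\item[R.3)] The Frank--Lieb inequality \cite{Frank}: if $\hat\psi_i$ is the unitary Fourier transform in angular frequency, and both entropy integrals converge absolutely, then
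\[
h\Big(\sum_i\mu_i|\psi_i|^2\Big)+h\Big(\sum_i\mu_i|\hat\psi_i|^2\Big)\ge-\Tr(\rho\ln\rho)+M\ln2\pi.
\]
\end{itemize}

\subsection{Finitely supported priors}
Let $\mu$ have masses $\mu_i>0$ at distinct points $\tv_1,\ldots,\tv_P$. We first show that
\begin{equation}\label{IS}
I_\mu(\sigma)\le S_\mu(\sigma)\le I_\mu(\sigma)+M.
\end{equation}
By R.1 and R.2, $I_\mu(\sigma)\le I_\mu(\sigma/2)\le S_\mu(\sigma)$. In R.3, the first entropy is
\[
h(\tv+\tfrac\sigma2\nv)\le h(\tv+\sigma\nv)=I_\mu(\sigma)+M\ln(\sqrt{2\pi e}\,\sigma).
\]
Since $|\hat\psi_\tv|^2=\phi_{1/\sigma}$ for every $\tv$, the second entropy is $M\ln(\sqrt{2\pi e}/\sigma)$. This proves \eqref{IS}.

Next, we show that the CBTB controls the derivative of the entropy:
\begin{equation}\label{derivative}
-S_\mu'(\sigma)\le\bar B_\mu(\sigma)/\sigma^3.
\end{equation}
Let $\bm\Gamma=[k_\sigma(\tv_i-\tv_l)]_{i,l}$, $\mathbf D={\rm diag}(\mu_1,\ldots,\mu_P)$, and $\Gm=\mathbf D^{1/2}\bm\Gamma\mathbf D^{1/2}$. Distinct translates of a Gaussian are linearly independent, so $\Gm$ is positive definite. Its eigenvalues $g_1,\ldots,g_P$ are the nonzero eigenvalues of $\rho$.

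For $\alpha=1,\ldots,M$, let $\Xm_\alpha$ be the diagonal matrix of the $\alpha$th coordinates of the points, and put $\Cm_\alpha=\Xm_\alpha\Gm-\Gm\Xm_\alpha$. The $i$th column of $\Cm_\alpha$ is $\sqrt{\mu_i}\,\mathbf D^{1/2}\mathbf t_{i\alpha}$, where the $l$th entry of $\mathbf t_{i\alpha}$ is $[\tv_l-\tv_i]_\alpha k_\sigma(\tv_l-\tv_i)$. Restricting \eqref{variational} to the $P$ points gives
\begin{equation}\label{RLD}
\bar B_\mu(\sigma)\ge\sum_{\alpha,i}\mu_i\,\mathbf t_{i\alpha}^T\bm\Gamma^{-1}\mathbf t_{i\alpha}
=\sum_\alpha\Tr(\Cm_\alpha^T\Gm^{-1}\Cm_\alpha)
=\sum_{\alpha,i,l}x_{\alpha il}^2\,\frac{(g_i-g_l)^2}{2}\Big(\frac1{g_i}+\frac1{g_l}\Big).
\end{equation}
Here $x_{\alpha il}=x_{\alpha li}$ are the entries of $\Xm_\alpha$ in a real orthonormal eigenbasis of $\Gm$. In that basis, $\Cm_\alpha$ has entries $x_{\alpha il}(g_l-g_i)$.

Entrywise differentiation gives $\sigma^3\Gm'=\sum_\alpha(\Xm_\alpha\Cm_\alpha-\Cm_\alpha\Xm_\alpha)$. Since $\Tr\,\Gm'=0$,
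\begin{equation}\label{BKM}
-\sigma^3S_\mu'(\sigma)=\sigma^3\Tr(\Gm'\ln\Gm)=\sum_{\alpha,i,l}x_{\alpha il}^2(g_i-g_l)(\ln g_i-\ln g_l).
\end{equation}
By convexity of $1/t$, we have $\frac{\ln a-\ln b}{a-b}\le\frac12(\frac1a+\frac1b)$ for distinct $a,b>0$. A termwise comparison of \eqref{RLD} and \eqref{BKM} proves \eqref{derivative}.

Set $F(\tv)=\int_{\sigma_1}^{\sigma_2}\sigma^{-3}\Tr\,\Bm(\tv,\sigma)\ud\sigma$, which is a bounded Borel function. Integrating \eqref{derivative} and using \eqref{IS}, we obtain
\begin{equation}\label{integrated}
\int F\ud\mu\ge S_\mu(\sigma_1)-S_\mu(\sigma_2)\ge\max\{S_\mu(\sigma_1),I_\mu(\sigma_1)\}-I_\mu(\sigma_2)-M.
\end{equation}

\subsection{Compactly supported priors}
Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$. Almost surely, $\mu_N\to\mu$ weakly and $\int F\ud\mu_N\to\int F\ud\mu$. Fix such a sequence.

For each $\sigma$, the densities $\mu_N*\phi_\sigma$ converge pointwise and have a common Gaussian envelope. Thus, $I_{\mu_N}(\sigma)\to I_\mu(\sigma)$ by dominated convergence. The map $\tv\mapsto\psi_\tv\psi_\tv^*$ is continuous in trace norm on the compact support. Hence the operators $\rho$ converge in trace norm, their ordered eigenvalues converge, and Fatou's lemma gives $\liminf_NS_{\mu_N}(\sigma_1)\ge S_\mu(\sigma_1)$.

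Therefore, the inequality between the outer terms of \eqref{integrated} holds for $\mu$. By R.1, $A_\mu(\sigma_1,\sigma_2)=I_\mu(\sigma_1)-I_\mu(\sigma_2)-\int F\ud\mu$, and so
\begin{equation}\label{refined}
A_\mu(\sigma_1,\sigma_2)\le M-\max\{S_\mu(\sigma_1)-I_\mu(\sigma_1),0\}.
\end{equation}
This proves \eqref{lawM}, and also \eqref{lawK} for $K=M$.

\subsection{Regular constraints}
Let $d=M-K\ge1$, let $p$ be the density of $\mu$, and put $H=-\E\ln p(\tv)$. This number is finite because $p$ is bounded and compactly supported. We prove that, as $\sigma\to0$,
\begin{equation}\label{limits}
\liminf\Big[S_\mu(\sigma)+\frac d2\ln(2\pi\sigma^2)\Big]\ge H+\frac d2,\qquad
I_\mu(\sigma)+\frac d2\ln(2\pi\sigma^2)\to H-\frac d2.
\end{equation}
Together with \eqref{refined}, these imply \eqref{lawK}. Below, $C$ denotes constants that depend only on $\mu$ and $\Theta$.

The support of $\mu$ is covered by finitely many Lipschitz graphs over bounded subsets of $\R^d$. Hence every ball of radius $t$ has $\mu$-measure at most $Ct^d$. Let $\nu_{\tv,\sigma}$ be $\sigma^{-d}$ times the image of $\mu$ under $\ev\mapsto(\ev-\tv)/\sigma$. It satisfies the same bound on balls. Near $\tv$, the set $\Theta$ is a $C^1$ graph over its tangent space. Thus, $\nu_{\tv,\sigma}$ converges vaguely to $p(\tv)$ times Lebesgue measure on that space. By the bound on balls, integrals of Gaussian functions against $\nu_{\tv,\sigma}$ and its product measures converge as well, and are bounded uniformly in $\tv$ and $\sigma$.

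For an integer $l\ge1$, it follows by dominated convergence that
\begin{align*}
\sigma^{-dl}\,\Tr\rho^{l+1}
&=\iint k_1(\uv_1)k_1(\uv_1-\uv_2)\cdots k_1(\uv_{l-1}-\uv_l)k_1(\uv_l)\ud\nu_{\tv,\sigma}^{\otimes l}\ud\mu(\tv)\\
&\to(2\pi)^{dl/2}(l+1)^{-d/2}\,\E[p(\tv)^l].
\end{align*}
Let $Y_\sigma$ take the value $g_i/(2\pi\sigma^2)^{d/2}$ with probability $g_i$, where $g_i$ are the eigenvalues of $\rho$. We have shown that the moments of $Y_\sigma$ converge to those of $Y=p(\tv)e^{-\|\bm\zeta\|^2/2}$, where $\bm\zeta\sim\mathcal N(\mathbf 0,\Id_d)$ is independent of $\tv$. Since $Y$ is bounded, $Y_\sigma\to Y$ in distribution. The function $y-\ln y$ is nonnegative and lower semicontinuous on $[0,\infty)$, and $\E Y_\sigma\to\E Y$. Therefore,
\[
\liminf\E[-\ln Y_\sigma]\ge\E[-\ln Y]=H+d/2,
\]
which is the first part of \eqref{limits}.

For the second part, the definition of mutual information gives
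\[
I_\mu(\sigma)+\frac d2\ln(2\pi\sigma^2)=-\frac M2-\E\ln Z_\sigma,\qquad
Z_\sigma\triangleq(2\pi)^{-d/2}\int k_1(\nv-\uv)\ud\nu_{\tv,\sigma}(\uv).
\]
Pointwise, $Z_\sigma\to p(\tv)e^{-\|\nv_\perp\|^2/2}$, where $\nv_\perp$ is the component of $\nv$ normal to $\Theta$ at $\tv$. Let $Q_\sigma$ be $\sigma^{-d}$ times the $\mu$-measure of the closed ball of radius $\sigma$ around $\tv$. Then
\[
(2\pi)^{-d/2}e^{-(\|\nv\|+1)^2/2}\,Q_\sigma\le Z_\sigma\le C.
\]
For $\sigma\le1$, partition the support into at most $C\sigma^{-d}$ Borel sets of diameter at most $\sigma$. If $Q_\sigma\le t$, then $\tv$ lies in a part of measure at most $t\sigma^d$. Thus, $\Pr(Q_\sigma\le t)\le Ct$, and $\ln Z_\sigma$ is uniformly integrable. Consequently, $-\E\ln Z_\sigma\to H+K/2$, which completes the proof of \eqref{limits}.

\section{Proof of Theorem \ref{T2}}\label{app:T2}
The likelihood ratios factor over the two independent blocks of $\xv$. Hence $\mathcal H_\tv$ is the tensor product of the corresponding spaces for the blocks, each of which contains the constants. The first factor contains the first $M-K$ entries of $\xv-\tv$, as limits of difference quotients of likelihood ratios. This gives the block form of $\Bm$. It remains to treat $\Theta=\Lambda$, where by translation we may take $\tv=\mathbf 0$.

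Write $p=p_{\Lambda^\circ,1/\sigma}$ and $\partial_\av=\av^T\nabla$. All integrals below are over $\R^K/\Lambda^\circ$. The characters of this torus are $e^{j\lv^T\ov}$, $\lv\in\Lambda$, and unfolding \eqref{wrapped} gives
\[
\int e^{j\lv^T\ov}p(\ov)\ud\ov=k_\sigma(\lv).
\]
For finitely supported real $c$, let $T(\ov)=j\sum_\lv c_\lv e^{j\lv^T\ov}$. Then
\[
\sum_{\lv,\lv'}c_\lv c_{\lv'}k_\sigma(\lv-\lv')=\int|T|^2p,\qquad
\sum_\lv c_\lv\,\av^T\lv\,k_\sigma(\lv)=-\int p\,\partial_\av T=\int T\,\partial_\av p.
\]
The last integral is real, so the expression in braces in \eqref{variational} equals
\begin{equation}\label{square}
\av^T\Jm_{\Lambda^\circ}(1/\sigma)\av-\int|T-\partial_\av\ln p|^2\,p.
\end{equation}
The function $\ln p$ is smooth, real, and even. Its Fourier coefficients $\ell_\lv$ are therefore real and decay faster than any power of $\|\lv\|$. Truncations of $c_\lv=\ell_\lv\av^T\lv$ make $T$ converge uniformly to $\partial_\av\ln p$. Hence the supremum of \eqref{square} is its first term. This proves the first identity in \eqref{duality}, and the second follows from \eqref{BIE}.

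The expression in braces in \eqref{variational} also equals
\[
\sigma^2\|\av\|^2-\E\Big(\av^T\xv-\sum_\lv c_\lv k_\sigma(\lv)L_\lv\Big)^2.
\]
Along a maximizing sequence, the sum therefore converges to the projection $\av^T\zv$. Thus, $\zv=\sum_\lv\ell_\lv\lv\,k_\sigma(\lv)L_\lv$ in mean square, which is \eqref{best}.

Finally, $\Um$ is constant, so the space that defines the LU-CBTB is $\mathcal R(\Wm^{1/2}\Um)\otimes\mathcal H_\tv$. The projection of $\Wm^{1/2}(\xv-\tv)$ on it is $\mathbf P\Wm^{1/2}\zv$, where $\mathbf P=\Wm^{1/2}\Um(\Um^T\Wm\Um)^\dagger\Um^T\Wm^{1/2}$. Its mean squared norm is \eqref{LU}.

\section{Proof of Theorem \ref{T3}}\label{app:T3}
\subsection{Monotonicity}
We use the maximal-correlation argument of \cite{Courtade}. For $s<\sigma$, write $\wv=\wv_s+\wv'$, with independent centered Gaussian terms of covariances $s^2\Id_K$ and $(\sigma^2-s^2)\Id_K$. Let $\xi=\partial_\av\ln p_{\Lambda,s}(\wv_s)$, which has zero mean. Differentiating $p_{\Lambda,\sigma}=p_{\Lambda,s}*\phi_{\sqrt{\sigma^2-s^2}}$ gives
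\[
\partial_\av\ln p_{\Lambda,\sigma}(\wv)=\E[\xi\,|\,\wv\bmod\Lambda].
\]
Conditioning on $\wv$ maps a Hermite polynomial of degree $l$ in $\wv_s/s$ to $(s/\sigma)^l$ times the same polynomial in $\wv/\sigma$. Since $\xi$ has no term of degree zero,
\[
\av^T\Jm_\Lambda(\sigma)\av\le\E\big(\E[\xi|\wv]\big)^2\le(s/\sigma)^2\,\av^T\Jm_\Lambda(s)\av.
\]
Thus, $\sigma^2\Jm_\Lambda(\sigma)$ is nonincreasing for every lattice. By \eqref{BIE} and \eqref{duality}, $m_\Lambda$ and $b_\Lambda$ are nondecreasing. Both take values in $[0,1]$.

\subsection{Thresholds}
Let $h_\Lambda(\sigma)=-\E\ln p_{\Lambda,\sigma}(\sigma\nv)$ be the entropy of the wrapped Gaussian. The heat equation $\partial_\sigma p_{\Lambda,\sigma}=\sigma\Delta p_{\Lambda,\sigma}$ and integration by parts on the torus give
\begin{equation}\label{debruijn}
\sigma h_\Lambda'(\sigma)=\sigma^2\Tr\,\Jm_\Lambda(\sigma)=K(1-m_\Lambda(\sigma)).
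\end{equation}
As $\sigma\to\infty$, the Fourier series of $p_{\Lambda,\sigma}$ converges uniformly to $1/V$, so $h_\Lambda(\sigma)\to\ln V$. For the other limit, take $\tv=\mathbf 0$ and use $\ln(1+t)\le\sqrt t$ and subadditivity of the square root:
\[
0\le K\ln(\sqrt{2\pi e}\,\sigma)-h_\Lambda(\sigma)=\E\ln\Big(1+\sum_{\lv\ne\mathbf 0}L_\lv\Big)
\le\sum_{\lv\ne\mathbf 0}\E\sqrt{L_\lv}=\sum_{\lv\ne\mathbf 0}e^{-\|\lv\|^2/(8\sigma^2)}.
\]
The right side tends to zero as $\sigma\to0$.

Integrate \eqref{debruijn} for $\Lambda$ over $(0,s)$ and for $\Lambda^\circ$ over $(1/s,\infty)$, with respect to $\mathrm d\sigma/\sigma$. Since $b_\Lambda(\sigma)=1-m_{\Lambda^\circ}(1/\sigma)$, we obtain, as $s\to\infty$,
\begin{align*}
K\int_0^sm_\Lambda(\sigma)\frac{\mathrm d\sigma}\sigma&=K\ln(\sqrt{2\pi e}\,s)-h_\Lambda(s)=K\ln\frac{\sqrt{2\pi e}\,s}{V^{1/K}}+o(1),\\
K\int_0^sb_\Lambda(\sigma)\frac{\mathrm d\sigma}\sigma&=\ln V^\circ-h_{\Lambda^\circ}(1/s)=K\ln\frac{2\pi s}{\sqrt{2\pi e}\,V^{1/K}}+o(1).
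\end{align*}
These identities and monotonicity force both curves to have the limits $0$ and $1$, and they prove \eqref{thresholds}. Their difference gives \eqref{exact}. The integrand in \eqref{exact} is nonnegative because the BIE estimator is mean-unbiased.

\subsection{Sharpness}
Let $d=M-K$. On $\R^d$, take a density that is the square of a smooth compactly supported function, and let $J_0<\infty$ be the trace of its Fisher information. Let $\mu_R$ be the product of this distribution dilated by $R$ and the uniform distribution $\upsilon_R$ on $\{\lv\in\Lambda:\|\lv\|\le R\}$. If $d=0$, omit the first factor. The MMSE is additive over the two factors.

The first factor contributes $d\sigma^2-\sigma^4J$, where $J$ is the trace of the Fisher information of its noisy observation \cite{Guo}. Convolution does not increase Fisher information, so $J\le J_0/R^2$. Hence
\begin{equation}\label{sharp}
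\liminf_{\sigma_1\to0}A_{\mu_R}(\sigma_1,\sigma_2)\ge\int_0^{\sigma_2}\frac{\MMSE_{\upsilon_R}(\sigma)}{\sigma^3}\ud\sigma-\int_0^{\sigma_2}\frac{\Tr\,\Bm_\Lambda(\sigma)}{\sigma^3}\ud\sigma-\frac{J_0\sigma_2^2}{2R^2}.
\end{equation}

Under $\upsilon_R$, the true point has norm at most $R-\sqrt R$ with probability tending to one. For such a point, the error of the posterior mean is the ratio in \eqref{BIE} evaluated at the noise, with both sums restricted to a set that contains all $\lv\in\Lambda$ of norm at most $\sqrt R$. For each noise value, this ratio converges to the BIE error, uniformly over such points. Fatou's lemma gives $\liminf_R\MMSE_{\upsilon_R}(\sigma)\ge\Tr\,\Sm_\Lambda(\sigma)$.

Now let $R\to\infty$ in \eqref{sharp}, applying Fatou's lemma to the first integral, and then let $\sigma_2\to\infty$. By \eqref{exact}, the supremum in question is at least $K$, and by Theorem~\ref{T1} it equals $K$. The case $K=M$ shows that \eqref{lawM} is sharp.

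\section{Proof of Proposition \ref{P4}}\label{app:P4}
Take $\tv=\mathbf 0$. Let $\varepsilon(\xv)=\av^T\hat\tv_{\rm BIE}(\xv)$ and $r_\lv(\xv)=\sqrt{\phi_\sigma(\xv-\lv)}$. Oddness and equivariance give $\varepsilon(\xv)+\varepsilon(\lv-\xv)=\av^T\lv$. The product $r_{\mathbf 0}r_\lv$ is invariant under $\xv\mapsto\lv-\xv$. Therefore, with integrals over $\R^K$,
\[
\int r_\lv r_{\lv'}=k_{2\sigma}(\lv-\lv'),\qquad\int2\varepsilon\,r_{\mathbf 0}r_\lv=\av^T\lv\,k_{2\sigma}(\lv).
\]
Expand $\int(2\varepsilon r_{\mathbf 0}-\sum_\lv c_\lv r_\lv)^2\ge0$ and take the supremum over $c$. By \eqref{variational}, $4\av^T\Sm_\Lambda(\sigma)\av\ge\av^T\Bm_\Lambda(2\sigma)\av$. Taking traces gives the left inequality in \eqref{sandwich}.

By \eqref{thresholds}, the nonnegative function $m_\Lambda(s)-b_\Lambda(2s)$ has integral $1-\ln2$ with respect to $\mathrm ds/s$. On $[\sigma,e^t\sigma]$, monotonicity shows that it is at least $m_\Lambda(\sigma)-b_\Lambda(2e^t\sigma)$. The right inequality follows.

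\section{Proof of Proposition \ref{P5}}\label{app:P5}
Siegel's theorem \cite{Siegel} states that $\E_\Lambda\sum_{\lv\ne\mathbf 0}f(\lv)=\int_{\R^K}f$ for $K\ge2$ and nonnegative Borel $f$.

Let $\sigma<\sigma_m$ and $\wv=\sigma\nv$. The CML error has norm at most $2\|\wv\|$. It vanishes unless a nonzero lattice point lies in the closed ball of radius $\|\wv\|$ around $\wv$. This ball has volume at most $(2\pi e\|\wv\|^2/K)^{K/2}$. Hence
\[
\E_\Lambda c_\Lambda(\sigma)\le4\,\E\Big[\frac{\|\nv\|^2}K\min\Big\{1,\Big(\frac{\sigma^2\|\nv\|^2}{\sigma_m^2K}\Big)^{K/2}\Big\}\Big]\to0,
\]
because $\|\nv\|^2/K\to1$ in mean square. In particular, $m_\Lambda(\sigma)\to0$ in probability.

Let $\sigma>\sigma_m$. Siegel's theorem gives $\E_\Lambda p_{\Lambda,\sigma_m}(\sigma_m\nv)=1+e^{(K-\|\nv\|^2)/2}$. By Jensen's inequality and $\ln(1+e^t)\le\ln2+|t|$, we get $-\E_\Lambda h_\Lambda(\sigma_m)\le\ln2+\sqrt K$. By \eqref{debruijn}, monotonicity, and $h_\Lambda(\sigma)\le\ln V=0$,
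\[
K(1-m_\Lambda(\sigma))\ln(\sigma/\sigma_m)\le h_\Lambda(\sigma)-h_\Lambda(\sigma_m)\le-h_\Lambda(\sigma_m).
\]
Thus, $\E_\Lambda[1-m_\Lambda(\sigma)]\to0$.

Finally, $\Lambda^*=\Lambda^\circ/(2\pi)$ has the same distribution as $\Lambda$, since its law is also invariant under $SL_K(\R)$. Theorem~\ref{T2} and scaling give $b_\Lambda(\sigma)=1-m_{\Lambda^*}(1/(2\pi\sigma))$. Since $1/(2\pi\sigma_m)=e\sigma_m$, the two limits of $b_\Lambda$ follow from those of $m_{\Lambda^*}$.

\begin{thebibliography}{99}
\bibitem{Gorman} J. D. Gorman and A. O. Hero, ``Lower bounds for parametric estimation with constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, pp. 1285--1301, 1990.
\bibitem{Stoica} P. Stoica and B. C. Ng, ``On the Cram\'er--Rao bound under parametric constraints,'' \emph{IEEE Signal Process. Lett.}, vol. 5, pp. 177--179, 1998.
\bibitem{Hassibi} A. Hassibi and S. Boyd, ``Integer parameter estimation in linear models with applications to GPS,'' \emph{IEEE Trans. Signal Process.}, vol. 46, pp. 2938--2952, 1998.
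\bibitem{Do} H. Do and A. Lozano, ``Cram\'er--Rao bound for arbitrarily constrained sets,'' arXiv:2601.19539, 2026.
\bibitem{Barankin} E. W. Barankin, ``Locally best unbiased estimates,'' \emph{Ann. Math. Statist.}, vol. 20, pp. 477--501, 1949.
\bibitem{Hammersley} J. M. Hammersley, ``On estimating restricted parameters,'' \emph{J. Roy. Statist. Soc. B}, vol. 12, pp. 192--240, 1950.
\bibitem{McAulay} R. J. McAulay and L. P. Seidman, ``A useful form of the Barankin lower bound and its application to PPM threshold analysis,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, pp. 273--279, 1969.
\bibitem{Knockaert} L. Knockaert, ``The Barankin bound and threshold behavior in frequency estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 45, pp. 2398--2401, 1997.
\bibitem{Krolik} J. Tabrikian and J. L. Krolik, ``Barankin bounds for source localization in an uncertain ocean environment,'' \emph{IEEE Trans. Signal Process.}, vol. 47, pp. 2917--2927, 1999.
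\bibitem{Nitzan} E. Nitzan, T. Routtenberg, and J. Tabrikian, ``Barankin-type bound for constrained parameter estimation,'' arXiv:2304.07942, 2023.
\bibitem{Chaumette} E. Chaumette, J. Galy, A. Quinlan, and P. Larzabal, ``A new Barankin bound approximation for the prediction of the threshold region performance of maximum likelihood estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 56, pp. 5319--5333, 2008.
\bibitem{Todros} K. Todros and J. Tabrikian, ``General classes of performance lower bounds for parameter estimation, Part I: Non-Bayesian bounds for unbiased estimators,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 5045--5063, 2010.
\bibitem{Zeira} A. Zeira and P. M. Schultheiss, ``Realizable lower bounds for time delay estimation, Part 2: Threshold phenomena,'' \emph{IEEE Trans. Signal Process.}, vol. 42, pp. 1001--1007, 1994.
\bibitem{Winik} K. Todros, R. Winik, and J. Tabrikian, ``On the limitations of Barankin type bounds for MLE threshold prediction,'' \emph{Signal Process.}, vol. 108, pp. 622--627, 2015.
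\bibitem{Kojima} Y. Kojima, H. Morimoto, and K. Takeuchi, ``Two `best' unbiased estimators of normal integral mean,'' in \emph{Statistics and Probability: Essays in Honor of C. R. Rao}. North-Holland, 1982.
\bibitem{Khan} R. A. Khan, ``A note on Hammersley's inequality for estimating the normal integer mean,'' \emph{Int. J. Math. Math. Sci.}, vol. 2003, no. 34, pp. 2147--2156, 2003.
\bibitem{Medina} D. Medina, J. Vil\`a-Valls, E. Chaumette, F. Vincent, and P. Closas, ``Cram\'er--Rao bound for a mixture of real- and integer-valued parameter vectors and its application to the linear regression model,'' \emph{Signal Process.}, vol. 179, 2021.
\bibitem{Jung} A. Jung, S. Schmutzhard, and F. Hlawatsch, ``The RKHS approach to minimum variance estimation revisited: Variance bounds, sufficient statistics, and exponential families,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 4050--4065, 2014.
\bibitem{Swerling} P. Swerling, ``Parameter estimation for waveforms in additive Gaussian noise,'' \emph{J. Soc. Ind. Appl. Math.}, vol. 7, pp. 152--166, 1959.
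\bibitem{Regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol. 56, no. 6, 2009.
\bibitem{Renes} J. M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 577--592, 2018.
\bibitem{Poltyrev} G. Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, pp. 409--417, 1994.
\bibitem{Forney} G. D. Forney, M. D. Trott, and S.-Y. Chung, ``Sphere-bound-achieving coset codes and multilevel coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 820--850, 2000.
\bibitem{Petz} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.}, vol. 244, pp. 81--96, 1996.
\bibitem{Konig} R. K\"onig and G. Smith, ``The entropy power inequality for quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 1536--1548, 2014.
\bibitem{Frank} R. L. Frank and E. H. Lieb, ``Entropy and the uncertainty principle,'' \emph{Ann. Henri Poincar\'e}, vol. 13, pp. 1711--1717, 2012.
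\bibitem{Reichert} M. Reichert, J. Navarro, G. Adesso, M. Gessner, and M. Sanz, ``Quantum Barankin bounds beyond local unbiasedness: Analytic results for Gaussian states via a right-division framework,'' arXiv:2609.10157, 2026.
\bibitem{Teunissen} P. J. G. Teunissen, ``Theory of integer equivariant estimation with application to GNSS,'' \emph{J. Geodesy}, vol. 77, pp. 402--410, 2003.
\bibitem{Weiss} A. J. Weiss and E. Weinstein, ``A lower bound on the mean-square error in random parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, pp. 680--682, 1985.
\bibitem{Guo} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 1261--1282, 2005.
\bibitem{Holevo} A. S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel,'' \emph{Probl. Inf. Transm.}, vol. 9, pp. 177--183, 1973.
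\bibitem{Courtade} T. A. Courtade, ``Monotonicity of entropy and Fisher information: A quick proof via maximal correlation,'' \emph{Commun. Inf. Syst.}, vol. 16, pp. 111--115, 2016.
\bibitem{Siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol. 46, pp. 340--347, 1945.
\end{thebibliography}
\end{document}
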